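\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\def\D{\mathcal{D}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\V{\mathcal{V}}
\def\E{\mathrm{E}}
\def\eps{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Online Convex Optimization with Semialgebraic\\ Switching Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In an online system, the quantity that is expensive to change is often computed from the decision variable, as with a ranking, a rounded allocation or the solution of a linear program. We study online convex optimization with a budget $S$ on the total variation of $F(w_t)$, where $w_t$ is the decision and $F$ is a fixed bounded semialgebraic map that may be discontinuous. Mini-batching gives regret $O(T/\sqrt S)$ over $T$ rounds. We prove that for \emph{every} such $F$ that is not constant on a dense set, the minimax regret is $\sqrt T+T/S$, up to a power of $\log S$ and constants depending on $F$. This is the rate known for Euclidean distance. We also determine the minimax regret when the cost is raised to any power in $[0,1]$. The algorithm follows a regularizer built from Riesz potentials on the strata of a Lipschitz stratification. As a consequence, Blackwell's approachability theorem holds on a small switching budget: in every finite game with vector payoffs and an oblivious opponent, every approachable convex set can be approached at rate $O(1/\sqrt T)$ with $\widetilde O(\sqrt T)$ expected switches, where blocking uses order $T$.
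\end{abstract}

\section{Introduction}
Online convex optimization (OCO) is a repeated game. In round $t$ a player commits to a point $w_t$ of a convex set $\D\subseteq\R^d$, and an adversary answers with a convex loss $f_t$. The player is judged by the regret
\[
R=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\D}\sum_{t=1}^Tf_t(w).
\]
When changes are expensive, the player is also given a budget $S$. If the budget limits the number of changes, the minimax regret is $\Theta(T/\sqrt S)$ \citep{chen}. \citet{wang} limit the Euclidean distance travelled instead, and obtain $\Theta(\sqrt T+T/S)$ on the unit ball for $S\ge1$. Their problem has a phase transition: a budget of order $\sqrt T$ is as good as an unlimited one. They ask what happens under other ways of measuring distance.

Their upper bound uses the fact that a small step has a small cost. This fails when the cost is attached to something computed from the decision. A price vector determines an allocation through a linear program. A score vector determines a ranking. An occupancy measure determines a policy through a ratio. In the theory of \citet{blackwell}, a direction in payoff space determines a minimax strategy. These maps are semialgebraic, and in general they are discontinuous. We therefore consider the constraint
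\begin{equation}\label{eq:budget}
\sum_{t=2}^T\|F(w_t)-F(w_{t-1})\|^{\alpha}\le S,
\end{equation}
where $F$ is a bounded semialgebraic map, $\alpha\in[0,1]$, and $0^0=0$. The main case is $\alpha=1$. When $F$ is the identity, $\alpha=1$ gives the problem of \citet{wang} and $\alpha=0$ gives that of \citet{chen}.

Already for $F(w)=\mathrm{sign}(w)$, gradient descent can pay in every round, however small its step size. A single threshold can be repaired by making the iterate stick to it. In higher dimension the discontinuities lie on curved surfaces that meet, touch and have singularities, and the derivative of $F$ can be unbounded between them. The only general remedy we know of is to hold the decision fixed over blocks of rounds, which gives regret $O(T/\sqrt S)$.

We show that all this geometry costs at most a polylogarithmic factor. For every $F$ and $\alpha=1$, a deterministic algorithm satisfies \eqref{eq:budget} and has regret
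\[
R\le7\sqrt T+C\,\frac{T(\log S)^{d(d+1)}}{S},
\]
where $C$ depends only on $\D$ and $F$. We prove a lower bound of order $\sqrt T+T/S$ unless $F$ is constant on a dense set, and we find the minimax rate for every pair $(F,\alpha)$. We then apply the upper bound to Blackwell approachability. In any semialgebraic game, a convex set that can be approached at all can be approached to within $\widetilde O(1/\sqrt T+1/S)$ with total movement $S$. In a finite game against an oblivious opponent, the same holds for the realized payoffs with $S$ expected switches of pure actions. This extends the classical theorem that external regret can be minimized with about $\sqrt T$ switches to all finite approachability problems with a convex target.

\section{Related Work}
We review the lines of work closest to this one, and the sources of our tools.

\subsection{OCO with Switching Constraints}
The upper bound of \citet{wang} is attained by online gradient descent \citep{zinkevich}, and that of \citet{chen} by mini-batching. Mirror descent controls movement in any norm for which its regularizer is strongly convex \citep[see][]{zhao}, which covers Lipschitz maps $F$. Recent work treats dynamic regret under a hard distance budget \citep{patel} and with movement added to the loss \citep{zhang}. These results do not cover a discontinuous $F$. Our lower bound combines the adaptive epochs of \citet{wang} with a stopping rule of the kind used in one dimension by \citet{chen}.

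\subsection{Lazy Algorithms against Oblivious Adversaries}
If the losses are fixed in advance, a randomized player can have regret $O(\sqrt T)$ while changing $w_t$ only $\widetilde O(\sqrt T)$ times. This is known for experts \citep{kalai,geulen,altschuler} and for convex losses in fixed dimension \citep{sherman,agarwal}. It is impossible against an adversary who sees $w_t$ \citep{chen}, which is the adversary of \citet{wang} and of this paper.

\subsection{Blackwell Approachability}
Approachability reduces to online linear optimization \citep{abernethy}. We use a form of the reduction close to that of \citet{bernstein}. The linear losses in this reduction depend on the player's current action even when the opponent in the original game is oblivious, so the lazy algorithms above cannot be substituted into it. For a general game with $S$ switches or total movement $S$, the best upper bound we are aware of is the $O(1/\sqrt S)$ given by blocking.

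\subsection{Lipschitz Stratifications}
These stratifications were introduced by \citet{mostowski} and constructed for real sets by \citet{par88,par94} and \citet{nguyen}. Estimates like Lemma~\ref{lem:flow}(iii) below occur in those constructions. \citet{lai} use Lipschitz stratifications to analyze subgradient sequences of a fixed function. We use them to design a regularizer. Inequality \eqref{eq:trace} is a logarithmic variant of the known fact that the Hessian of a Riesz kernel has nonnegative trace on all planes of a suitable dimension \citep[see][]{harvey}.

\section{Main Results}
We begin with definitions and assumptions. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\D$, $F$ and $\alpha$, or in Section~\ref{sec:app} on the game.

\begin{defn}
A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.
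\end{defn}
We use the standard properties of this class, namely closure under first-order definitions, semialgebraic selection, and finite smooth stratification \citep{bcr}.

\begin{ass}\label{ass:1}
The set $\D$ is a compact, convex, semialgebraic subset of the unit ball of $\R^d$ with nonempty interior. The map $F:\D\to\R^k$ is bounded and semialgebraic.
\end{ass}
\begin{ass}\label{ass:2}
Every $f_t$ is convex and $1$-Lipschitz on $\R^d$, and may be chosen after $w_t$ is seen.
\end{ass}
\begin{defn}
The map $F$ is \emph{trivial} if it is constant on a dense subset of $\D$. It is \emph{discrete} if it is not trivial but takes finitely many values on some dense subset. Otherwise it is \emph{non-discrete}. Put
\[
\mathcal E(T,S)=\begin{cases}0,&F\text{ trivial},\\ T/S,&F\text{ discrete},\\ T/S^{1/(2-\alpha)},&F\text{ non-discrete}.\end{cases}
\]
\end{defn}
Let $R^*(T,S)$ be the minimax regret over players who satisfy \eqref{eq:budget} on every play.

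\subsection{Lower Bound}
The adversary is built on a scalar game. The player reveals $x_t\in\R$, and the adversary replies with $\sigma_t\in\{-1,0,1\}$ according to Algorithm~\ref{alg:adv}. It keeps its sign until the player has moved by more than $h$, and it stops once the sum of its signs is large.

\begin{algorithm}[ht]
\caption{Adversary's Policy, with parameters $h\ge0$ and $N\in[1,T]$}\label{alg:adv}
\begin{algorithmic}[1]
\STATE $\gamma=\sqrt N/(2T)$, $Q_0=0$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Observe $x_t$
\IF{$|Q_{t-1}|\ge1/\gamma$}
\STATE $\sigma_t=0$
\ELSIF{$t=1$ or $|x_t-x_\tau|>h$}
\STATE Start an epoch: set $\tau=t$ and choose $\sigma_t\in\{\pm1\}$ with $\sigma_t(x_t+\gamma Q_{t-1})\ge0$
\ELSE
\STATE $\sigma_t=\sigma_{t-1}$
\ENDIF
\STATE $Q_t=Q_{t-1}+\sigma_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:adv}
If Algorithm~\ref{alg:adv} starts at most $N$ epochs, then
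\[
\sum_{t=1}^T\sigma_tx_t+|Q_T|\ge\frac{T}{4\sqrt N}-hT.
\]
\end{lemma}
Convex losses can confine the player to a short segment along which $F$ either varies smoothly or jumps. This leads to the following bound.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for all $T\ge1$ and $S\ge2$,
\[
R^*(T,S)\ge c\big(\sqrt T+\mathcal E(T,S)\big).
\]
\end{theorem}

\paragraph{Remark} Any bound that improves on the rate of mini-batching must have a constant that depends on $F$. Take $\D=[-1,1]$ and let $F(w)$ be the standard basis vector with index $\lfloor nw\rfloor$. With $x_t=w_t$ and $h=1/n$ there are at most $S+1$ epochs, so Lemma~\ref{lem:adv} gives $R\ge T/(4\sqrt{S+1})-T/n$.

\subsection{Upper Bounds}
The algorithm rests on a space of vector fields along which $F$ changes slowly, and on a regularizer that makes the iterates move almost along such fields.

\paragraph{The vector fields.} Let $\B\subset\R^d$ be the closed ball of radius $20$ about the origin, let $\Pi$ be the projection onto $\D$, and put $\Phi=F\circ\Pi$ on $\B$. A semialgebraic map is $C^1$ outside a set of lower dimension. So there is a nonzero polynomial $p$, vanishing on $\partial\B$, such that $\Phi$ is $C^1$ on the dense open subset
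\[
U=\{x\in\B:p(x)\ne0\}.
\]
By the \L{}ojasiewicz inequality \citep[Proposition~2.6.4]{bcr}, $|p|^n\|D\Phi\|$ is bounded on $U$ for some $n\ge1$. Define $P_0=p^n$ and $P_i=p^n\Phi_i$ for $1\le i\le k$. These functions are continuous on $\B$, vanish off $U$, and have bounded gradients on $U$. They are therefore Lipschitz on $\B$, since a segment either lies in $\{p=0\}$ or meets it finitely often.

Identify $\R^d$ with $\R^d\times\{0\}\subset\R^{d+1}$. Let $X\subset\R^{d+1}$ be the union of $\B$ and the graphs of $P_0,\dots,P_k$. We need one deep theorem. Its existence part is \citet[Theorem~2.6]{nguyen}, following \citet{par94}. The formulation through vector fields is \citet[Proposition~1.5]{par88}.

\begin{fact}\label{fact:lip}
Let $X$ be a compact semialgebraic set of dimension $d$, and let finitely many semialgebraic subsets be given, one of which is a point. There are compact semialgebraic sets $\emptyset=X^{-1}\subset X^0\subseteq\dots\subseteq X^d=X$ and a constant $C$ with the following properties.
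\begin{enumerate}
\item[(a)] Each $M_j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Its connected components are called strata. Each of the given subsets is a union of strata.
\item[(b)] Call a vector field \emph{stratified} if at each point it is tangent to the stratum of that point. If $X^{j-1}\subseteq W\subseteq X^j$, then every stratified $L$-Lipschitz field on $W$ that is bounded by $K$ on $W\cap X^0$ extends to a stratified $C(L+K)$-Lipschitz field on $X^j$.
\end{enumerate}
\end{fact}
Apply Fact~\ref{fact:lip} to our set $X$, the given subsets being the origin, $\B$ and the graphs. Let $\V$ be the vector space of stratified Lipschitz fields on $X$. Since $\B$ is a union of strata, $\xi(x)\in\R^d$ whenever $\xi\in\V$ and $x\in\B$.

\begin{lemma}\label{lem:flow}
There are constants $C_0\ge1$ and $A\ge\max\{1,\mathrm{diam}\,F(\D)\}$ such that the following hold.
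\begin{enumerate}
\item[(i)] Each $\xi\in\V$ has a flow $(\phi_s)_{s\in\R}$ on $X$ that preserves every stratum. With $L=\Lip\xi$,
\begin{equation}\label{eq:gronwall}
\|(\phi_sx-\phi_sy)-(x-y)\|\le(e^{L|s|}-1)\|x-y\|.
\end{equation}
\item[(ii)] For $j\ge1$ and $q\in M_j$, there is a linear map $a\mapsto\xi_a$ from the tangent space $T_qM_j$ to $\V$ with $\xi_a(q)=a$ and $\Lip\xi_a\le C_0\|a\|/\dist(q,X^{j-1})$.
\item[(iii)] The flow in (i) preserves $U$, and $\|\Phi(\phi_sx)-\Phi(x)\|\le AL|s|$ for $x\in U$.
\end{enumerate}
\end{lemma}

Fix $\eps\in(0,1/2]$ and let $\ell=1+\log(1/\eps)$. For $x\in\B$ and $v\in\R^d$, define the seminorm
\[
\|v\|_x=\inf_{\xi\in\V}\Big\{\Lip\xi+\frac{\|v-\xi(x)\|}{\eps}\Big\}.
\]
It bounds the switching cost of moving with velocity $v$ at $x$, for a player who tolerates position errors of order $\eps$.

\paragraph{The regularizer.} For $0\le j<d$, let $\mu_j$ be the $j$-dimensional Hausdorff measure on $M_j$. For $x,z\in\R^{d+1}$, put
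\[
r(z)=\sqrt{\|z\|^2+\eps^2},\qquad K_j(z)=\int_\eps^{r(z)}\frac{1+\log(s/\eps)}{s^j}\,ds,\qquad\psi_j(x)=\int K_j(x-y)\,d\mu_j(y).
\]
Our regularizer is the smooth function on $\B$ given by
\begin{equation}\label{eq:Psi}
\Psi(x)=\frac12\|x\|^2+\sum_{j=0}^{d-1}\beta^{j+1}\psi_j(x),\qquad\beta=\frac{\beta_0}{\ell^2}.
\end{equation}
The potential $\psi_j$ resists motion across $M_j$. It need not be convex, because $M_j$ is curved and ends on lower strata. The heavier potential $\psi_{j-1}$ makes up for this defect. The next lemma is the central step of the paper.

\begin{lemma}\label{lem:reg}
There are constants $\beta_0>0$ and $C_*\ge1$, independent of $\eps$, such that for all $x\in\B$ and $g\in\R^d$,
\[
\|\nabla\Psi(x)-x\|\le1,\qquad\nabla^2\Psi(x)\succeq I,\qquad\big\|\nabla^2\Psi(x)^{-1}g\big\|_x\le\Lambda\|g\|,
\]
where $\Lambda=C_*\ell^{d(d+1)}$.
\end{lemma}

\paragraph{The algorithm.} Let $z(\theta)=\argmin_{z\in\B}\{\Psi(z)-\ip\theta z\}$. The regularized leader $z(\theta_t)$ may still cross a discontinuity often. The player therefore maintains a nearby point $y_t$ that is carried by the flows of Lemma~\ref{lem:flow}. Fix a step size $\eta\in(0,1]$ and put $\lambda=4\Lambda\eta$.

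\begin{lemma}\label{lem:shadow}
Let $\|\theta\|,\|\theta'\|\le16$ and $\|\theta'-\theta\|\le3\eta$. For every $y\in U$ there is $y'\in U$ with
\[
\|\Phi(y')-\Phi(y)\|\le A\lambda,\qquad\|y'-z(\theta')\|+\eps\le e^\lambda\big(\|y-z(\theta)\|+\eps\big).
\]
\end{lemma}
Algorithm~\ref{alg:main} applies Lemma~\ref{lem:shadow} in each round and restarts $y_t$ before the error has grown by more than a constant factor. The term $n_t$ is a distance penalty, as in \citet{cutkosky}.

\begin{algorithm}[ht]
\caption{Player's Policy, with parameters $\eps$ and $\eta$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\theta_1=0$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE $z_t=z(\theta_t)$
\IF{$t=1$ or $(t-\tau)\lambda>1$}
\STATE Restart: set $\tau=t$ and choose $y_t\in U$ with $\|y_t-z_t\|\le\eps$
\ELSE
\STATE Obtain $y_t$ from Lemma~\ref{lem:shadow} with $(\theta,\theta',y)=(\theta_{t-1},\theta_t,y_{t-1})$
\ENDIF
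\STATE Play $w_t=\Pi y_t$ and receive $g_t\in\partial f_t(w_t)$
\STATE $n_t=(z_t-\Pi z_t)/\|z_t-\Pi z_t\|$, or $n_t=0$ if $z_t\in\D$
\STATE $\theta_{t+1}=\theta_t-\eta(g_t+2n_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $T\ge1$ and $S\ge2$. Algorithm~\ref{alg:main} with $\eps=1/S$ and $\eta=\min\{1/\sqrt T,\,S/(8A\Lambda T)\}$ guarantees
\[
\sum_{t=2}^T\|F(w_t)-F(w_{t-1})\|\le S\qquad\text{and}\qquad R\le7\sqrt T+C\,\frac{T(\log S)^{d(d+1)}}S.
\]
\end{theorem}

Together with mini-batching, this matches Theorem~\ref{thm:lower} for every exponent.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for all $\alpha\in[0,1]$, $T\ge1$ and $S\ge2$,
\[
c\big(\sqrt T+\mathcal E(T,S)\big)\le R^*(T,S)\le C\big(\sqrt T+\mathcal E(T,S)(\log S)^{d(d+1)}\big).
\]
\end{theorem}

\paragraph{Remark} Up to logarithms, regret $O(\sqrt T)$ needs a budget of $\sqrt T$ when $F$ is discrete, and of $T^{1-\alpha/2}$ when $F$ is non-discrete. The phase transition of \citet{wang} thus does not require a continuous cost. Within this family it is absent only when one counts the changes of a non-discrete quantity, as \citet{chen} do.

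\subsection{Approachability with a Switching Budget}\label{sec:app}
Let $\mathcal A$ and $\mathcal B$ be nonempty compact semialgebraic sets, and let $u:\mathcal A\times\mathcal B\to\R^d$ be continuous and semialgebraic with $\|u\|\le1$. No convexity of the game is assumed. In round $t$ the player picks $a_t\in\mathcal A$, and the opponent then picks and reveals $b_t\in\mathcal B$. The player wants $\bar u_T=\frac1T\sum_tu(a_t,b_t)$ to be close to a closed convex set $\mathcal C$. Blackwell's condition requires that for every $w\in\R^d$ there be a point $\zeta(w)\in\mathcal C$ with
\begin{equation}\label{eq:blackwell}
\|\zeta(w)\|\le1\qquad\text{and}\qquad\min_{a\in\mathcal A}\max_{b\in\mathcal B}\ip w{u(a,b)}\le\ip w{\zeta(w)}.
\end{equation}
The condition is necessary for $\mathcal C$ to be approachable even without a budget. Indeed, if $\mathcal C$ is approached against an opponent who always maximizes $\ip w{u(a_t,\cdot)}$, then any limit point of $\bar u_T$ serves as $\zeta(w)$. In a \emph{finite game}, $\mathcal B$ is finite, $\mathcal A$ is the simplex over finitely many pure actions, and $u$ is linear in $a$.

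\begin{theorem}\label{thm:blackwell}
Suppose \eqref{eq:blackwell} holds, and let $T\ge1$ and $S\ge2$.
\begin{enumerate}
\item[(a)] There is a deterministic strategy that guarantees, against every opponent,
\[
\sum_{t=2}^T\|a_t-a_{t-1}\|\le S\qquad\text{and}\qquad\dist(\bar u_T,\mathcal C)\le\frac{14}{\sqrt T}+C\,\frac{(\log S)^{d(d+1)}}S.
\]
\item[(b)] In a finite game there is a randomized strategy with pure actions $i_t$ such that, for every fixed sequence $b_1,\dots,b_T$,
\[
\E\sum_{t=2}^T\mathbf 1\{i_t\ne i_{t-1}\}\le S\quad\text{and}\quad\E\dist\Big(\frac1T\sum_{t=1}^Tu(i_t,b_t),\,\mathcal C\Big)\le\frac{15}{\sqrt T}+C\,\frac{(\log S)^{d(d+1)}}S.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark} A budget of $\sqrt T(\log T)^{d(d+1)}$ therefore suffices for Blackwell's rate $O(1/\sqrt T)$. The powers of $T$ and $S$ cannot be improved in general, because external regret is a special case. For (a) this follows from Lemma~\ref{lem:adv}, and for (b) see \citet{geulen} and \citet{sherman}.

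As a nonlinear example, let $\mathcal A=\mathcal B$ be a simplex and $\mathcal C=\{0\}$. Let $u(a,b)$ be a multiple of $(\varphi_i(a)(b-a))_i$, for finitely many continuous semialgebraic tests $\varphi_i$. Condition \eqref{eq:blackwell} follows from Brouwer's theorem, as in \citet{kakade}. Part (a) gives deterministic forecasts with total variation $\widetilde O(\sqrt T)$ whose calibration error on these tests is $O(1/\sqrt T)$.

\section{Theoretical Analysis}
We prove the results in the order in which they were stated.

\subsection{Proof of Lemma \ref{lem:adv}}
Consider an epoch that starts in round $\tau$ with $Q_{\tau-1}=Q$, and let $\Delta$ be the sum of its signs. In each of its rounds before the adversary stops, $\sigma_tx_t\ge\sigma_tx_\tau-h\ge-\gamma\sigma_tQ-h$. Since $-2Q\Delta=Q^2-(Q+\Delta)^2+\Delta^2$, summing over the epochs gives
\[
\sum_t\sigma_tx_t+|Q_T|\ge\Big(|Q_T|-\frac\gamma2Q_T^2\Big)+\frac\gamma2\sum_{\text{epochs}}\Delta^2-hT.
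\]
If $|Q_T|\ge1/\gamma$, then $1\le\gamma|Q_T|\le1+\gamma\le3/2$, and the bracket is at least $3/(8\gamma)=3T/(4\sqrt N)$. Otherwise the bracket is nonnegative and $\sum|\Delta|=T$. By the Cauchy--Schwarz inequality, the second term is then at least $\gamma T^2/(2N)=T/(4\sqrt N)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
For an interior point $w_0$ of $\D$, a unit vector $\nu$ and a small $\rho>0$, write
\[
\pi(w)=\ip\nu{w-w_0},\qquad\Sigma=\{w_0+s\nu:|s|\le\rho\}\subset\D.
\]
For a constant $G\ge0$ we use the convex $1$-Lipschitz losses
\[
f_t(w)=\frac{\sigma_t\pi(w)+G\dist(w,\Sigma)}{1+G}.
\]
Let $Q_t=\sigma_1+\dots+\sigma_t$. Comparison with the better endpoint of $\Sigma$ gives
\begin{equation}\label{eq:embed}
(1+G)R\ge\sum_t\big(\sigma_t\pi(w_t)+G\dist(w_t,\Sigma)\big)+\rho|Q_T|.
\end{equation}
Taking $G=0$, $x_t=\pi(w_t)/\rho$, $h=0$ and $N=T$ in Lemma~\ref{lem:adv} yields $R^*\ge\rho\sqrt T/4$. It remains to prove $R^*\ge c\,\mathcal E(T,S)$. Note that $\|\cdot\|^\alpha$ satisfies the triangle inequality.

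\paragraph{Non-discrete $F$.} The map $F$ is $C^1$ on finitely many connected open sets whose union is dense, and it is not constant on all of them. So we can choose $w_0$, $\nu$, $\rho$ and a coordinate $F_i$ that is $C^1$, with $\partial_\nu F_i>0$, on a neighborhood of the closed ball of radius $2\rho$ about $w_0$.

The function $\varphi(s)=F_i(w_0+s\rho\nu)$ is increasing and bi-Lipschitz on $[-1,1]$. Define $\chi(w)$ by clipping $F_i(w)$ to the range of $\varphi$ and then applying $\varphi^{-1}$. For some $C_1\ge1$,
\[
|\chi(w)-\chi(w')|\le C_1\|F(w)-F(w')\|\qquad(w,w'\in\D).
\]
The function $\rho\chi-\pi$ vanishes on $\Sigma$, is Lipschitz on the ball, and is bounded on $\D$. Hence $|\rho\chi-\pi|\le G\dist(\cdot,\Sigma)$ on $\D$ for some $G$.

Run Algorithm~\ref{alg:adv} on $x_t=\chi(w_t)$ with $h=\kappa S^{-1/(2-\alpha)}$ and $\kappa=1/(128C_1)$. Between the starts of two consecutive epochs the player spends at least $(h/C_1)^\alpha$. Since $1+S(C_1/h)^\alpha\le2C_1\kappa^{-1}S^{2/(2-\alpha)}$, the number of epochs is at most
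\[
N=\min\big\{T,\;2C_1\kappa^{-1}S^{2/(2-\alpha)}\big\}.
\]
By \eqref{eq:embed} and Lemma~\ref{lem:adv},
\[
(1+G)R\ge\rho\,TS^{-1/(2-\alpha)}\Big(\sqrt{\kappa/(32C_1)}-\kappa\Big)=\rho\kappa\,TS^{-1/(2-\alpha)}.
\]

\paragraph{Discrete $F$.} Stratify the interior of $\D$ compatibly with finitely many level sets of $F$ whose union is dense. Then $F$ is constant on each open stratum, and two of these constants differ. A generic segment joining the two strata avoids all strata of dimension at most $d-2$, and crosses those of dimension $d-1$ transversally at finitely many points. At one crossing point $w_0$ the constant changes. Near $w_0$, the map $F$ thus takes distinct values $v_+$ and $v_-$ on the two sides of a $C^1$ hypersurface.

Let $\nu$ be the normal at $w_0$ pointing to the side of $v_+$. For small $\rho$ and $\sigma=\pm1$, we have $F=v_\sigma$ on the cone
\[
\{w:\|w-w_0\|<3\rho,\ \ \sigma\pi(w)>\dist(w,w_0+\R\nu)\}\subset\D.
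\]
It follows that
\begin{equation}\label{eq:wall}
F(w)\ne v_{-\sigma}\quad\Longrightarrow\quad\sigma\pi(w)+2\dist(w,\Sigma)\ge0.
\end{equation}
Indeed, such a $w$ lies outside the cone of $-\sigma$. Then either $-\sigma\pi(w)\le\dist(w,\Sigma)$, or $\|w-w_0\|\ge3\rho$ and so $\dist(w,\Sigma)\ge\frac23\|w-w_0\|$.

Take $G=2$. The adversary holds a sign $\sigma$, flips it whenever it sees $F(w_t)=v_{-\sigma}$, and then plays $\sigma_t=\sigma$. By \eqref{eq:wall}, every summand in \eqref{eq:embed} is nonnegative. Between two flips the player spends at least $\|v_+-v_-\|^\alpha$. So the signs form at most $N=2+S/\|v_+-v_-\|^\alpha$ runs. Some run has length at least $T/N$, and therefore $|Q_t|\ge T/(2N)$ at some time $t$. After the first such time the adversary plays $\sigma_t=0$. Now \eqref{eq:embed} gives $R\ge\rho T/(6N)\ge cT/S$. \qed

\subsection{Proof of Lemma \ref{lem:flow}}
(i) Extend $\xi$ to an $L$-Lipschitz field on $\R^{d+1}$ by Kirszbraun's theorem. Its flow exists for all times, and Gr\"onwall's inequality gives \eqref{eq:gronwall}. The field is continuous and tangent to $M_j$. By Peano's theorem in a chart and uniqueness in $\R^{d+1}$, the set of times at which a trajectory lies in $M_j$ is open. Suppose by induction that $X^{j-1}$ is invariant in both directions of time. A trajectory starting in $M_j$ then never meets $X^{j-1}$. Since $X^j$ is closed, that set of times is also closed. The trajectory therefore stays in $M_j$, and by continuity in one stratum.

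(ii) Let $a$ belong to an orthonormal basis of $T_qM_j$. The field on $X^{j-1}\cup\{q\}$ that equals $a$ at $q$ and vanishes elsewhere is stratified. It vanishes on $X^0$ and has Lipschitz constant $1/\dist(q,X^{j-1})$. Extend it successively to $X^j,\dots,X^d$ by Fact~\ref{fact:lip}(b). Then define $\xi_a$ for all $a$ by linearity.

(iii) Let $P$ be one of the $P_i$, and let $x\in\B$. Both $\B$ and the graph of $P$ are invariant. So the flow sends $(x,0)$ to $(\phi_sx,0)$ and sends $(x,P(x))$ to some point $(x',P(x'))$. By \eqref{eq:gronwall}, both $\|x'-\phi_sx\|$ and $|P(x')-P(x)|$ are at most $(e^{L|s|}-1)|P(x)|$. Hence
\[
|P(\phi_sx)-P(x)|\le(1+\Lip P)(e^{L|s|}-1)|P(x)|.
\]
For $P=P_0$ this shows that $\B\setminus U$ is invariant in both directions of time, and so $U$ is too. Letting $s\to0$ gives $|\ip{\nabla P_i}\xi|\le CL|P_i|$ on $U$. As $\Phi_i=P_i/P_0$ there, the quotient rule gives $|\ip{\nabla\Phi_i}\xi|\le2CL|\Phi_i|$. Since $\Phi$ is bounded, integration along the trajectory finishes the proof. \qed

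\subsection{Proof of Lemma \ref{lem:reg}}
Fix $x\in\B$. No constant below depends on $x$ or $\eps$. Put
\[
\rho_j=\dist(x,X^j),\qquad\delta_j=\rho_j+\eps,\qquad\omega_j=1/\delta_j,\qquad\omega_{-1}=0,\qquad\kappa=1/(8C_0).
\]
Since $0\in X^0$, we have $1/21\le\omega_0\le\dots\le\omega_{d-1}\le1/\eps$. Also $\rho_d=0$. Let $H_j$ be the Hessian at $x$ of the restriction of $\psi_j$ to $\R^d$, and let
\[
I_j=\int r(x-y)^{-j-1}\,d\mu_j(y).
\]

\paragraph{Step 1: an adapted basis.} We claim that $\R^d$ has an orthonormal basis $e_0,\dots,e_{d-1}$ with
\begin{equation}\label{eq:frame}
\|e_i\|_x\le C\omega_i.
\end{equation}
It suffices to find, for each $i<d$, a subspace of $\R^d$ of dimension at least $i+1$ on which $\|v\|_x\le C\omega_i\|v\|$. We can then choose $e_i$ in that subspace, orthogonal to $e_0,\dots,e_{i-1}$.

If $\rho_i\le\eps$, the choice $\xi=0$ gives $\|v\|_x\le2\omega_i\|v\|$ on all of $\R^d$. Otherwise let $m$ be the least index greater than $i$ with $\rho_m\le\kappa\rho_{m-1}$. It exists because $\rho_d=0$, and minimality gives $\rho_{m-1}\ge\kappa^d\rho_i\ge\kappa^d\delta_i/2$.

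Let $q$ be a point of $X^m$ nearest to $x$. Then $\dist(q,X^{m-1})\ge\rho_{m-1}/2$, so $q\in M_m$. The fields of Lemma~\ref{lem:flow}(ii) at $q$ satisfy
\[
\Lip\xi_a\le\frac{2C_0\|a\|}{\rho_{m-1}}\le C\omega_i\|a\|,\qquad\|\xi_a(x)-a\|\le\rho_m\Lip\xi_a\le\frac{\|a\|}4.
\]
So $\{\xi_a(x):a\in T_qM_m\}$ is a subspace of $\R^d$ of dimension $m\ge i+1$ with the required property.

\paragraph{Step 2: upper bounds on the potentials.} With $b(r)=r^{-j-1}(1+\log(r/\eps))$ and $r=r(z)$,
\begin{equation}\label{eq:kernel}
\nabla K_j(z)=b(r)z,\qquad\nabla^2K_j(z)=b(r)I+\frac{b'(r)}rzz^\top,\qquad rb'(r)=r^{-j-1}-(j+1)b(r)\le0.
\end{equation}
For $\|z\|\le\mathrm{diam}\,X$ this gives $\|\nabla K_j\|\le C\ell r^{-j}$ and $\|\nabla^2K_j\|\le C\ell r^{-j-1}$.

The set $M_j$ is semialgebraic of dimension at most $j$. By the Cauchy--Crofton formula, every ball of radius $s$ has $\mu_j$-measure at most $Cs^j$ \citep[Chapter~5]{yomdin}. For $y\in M_j$ we have $\delta_j/2\le r(x-y)\le C$. Summing over dyadic ranges of $r$, we get $\int r(x-y)^{-j}d\mu_j(y)\le C\ell$ and $I_j\le C\omega_j$. Therefore
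\begin{equation}\label{eq:crude}
\|\nabla\psi_j(x)\|\le C\ell^2,\qquad\|H_j\|\le C\ell\omega_j.
\end{equation}

Along stratified fields the Hessian is much smaller. Let $\xi\in\V$ have Lipschitz constant $L$ and flow $\phi_s$. The maps $\phi_s$ and $\phi_{-s}$ are mutually inverse $e^{L|s|}$-Lipschitz bijections of $M_j$. So the measure $Y\mapsto\mu_j(\phi_sY)$ has a density $J_s$ with respect to $\mu_j$, and $e^{-jL|s|}\le J_s\le e^{jL|s|}$. A change of variables gives
\[
\nabla\psi_j(\phi_sx)=\int\nabla K_j(\phi_sx-\phi_sy)\,J_s(y)\,d\mu_j(y).
\]
Subtract the value at $s=0$, divide by $s$ and let $s\to0$. Since $K_j$ is smooth and $\mu_j$ is finite with bounded support, \eqref{eq:gronwall} yields
\[
\|H_j\xi(x)\|\le L\int\Big(\|\nabla^2K_j(x-y)\|\,\|x-y\|+j\|\nabla K_j(x-y)\|\Big)d\mu_j(y)\le C\ell^2L.
\]
Write $v=\xi(x)+(v-\xi(x))$, use $\|H_j\|\le C\ell/\eps$ on the second part, and take the infimum over $\xi$. This gives $\|H_jv\|\le C\ell^2\|v\|_x$. Combining it with \eqref{eq:frame} and \eqref{eq:crude}, and using the symmetry of $H_j$, we obtain
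\begin{equation}\label{eq:entries}
\|H_je_i\|\le C\ell^2\omega_{\min(i,j)},\qquad|\ip{e_i}{H_je_m}|\le C\ell^2\omega_{\min(i,m,j)}.
\end{equation}

\paragraph{Step 3: the strata carry enough mass.} We claim that
\begin{equation}\label{eq:mass}
I_j\ge c\,\omega_j-C\omega_{j-1}.
\end{equation}
For $j=0$, a nearest point of $X^0$ alone contributes at least $\omega_0$. For $j\ge1$ and $\delta_j>\kappa\delta_{j-1}$, the right side is negative once $C\ge c/\kappa$.

Suppose then that $\delta_j\le\kappa\delta_{j-1}$, and let $q\in X^j$ be nearest to $x$. We have $\dist(q,X^{j-1})\ge\delta_{j-1}-\delta_j\ge\delta_{j-1}/2$, so $q\in M_j$. For $a\in T_qM_j$ with $\|a\|\le\delta_j$, Lemma~\ref{lem:flow}(ii) gives $\Lip\xi_a\le1/4$. Let $\Gamma(a)\in M_j$ be the image of $q$ under the time-one flow of $\xi_a$. The map $\Gamma$ is continuous, and by Gr\"onwall's inequality
\[
\|\Gamma(a)-q-a\|\le(e^{1/4}-1)\|a\|\le\delta_j/2.
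\]
Let $\mathrm{pr}$ be the orthogonal projection onto $T_qM_j$, and let $a'\in T_qM_j$ satisfy $\|a'\|\le\delta_j/2$. The map $a\mapsto a'+a-\mathrm{pr}(\Gamma(a)-q)$ sends the ball $\{\|a\|\le\delta_j\}$ into itself. At a Brouwer fixed point, $\mathrm{pr}(\Gamma(a)-q)=a'$.

Thus the projection of the part of $M_j$ within distance $2\delta_j$ of $q$ covers a $j$-dimensional ball of radius $\delta_j/2$. That part has measure at least $c\delta_j^j$, and $r(x-y)\le3\delta_j$ on it. This proves \eqref{eq:mass}.

\paragraph{Step 4: lower bounds on the potentials.} Let $V\subseteq\R^d$ be a subspace of dimension $j+1$, and let $z_V$ be the projection of $z$ onto $V$. By \eqref{eq:kernel} and $\|z_V\|\le r$, the trace of $\nabla^2K_j(z)$ on $V$ is
\begin{equation}\label{eq:trace}
(j+1)b(r)+b'(r)\frac{\|z_V\|^2}r\ \ge\ (j+1)b(r)+rb'(r)\ =\ r^{-j-1}.
\end{equation}
Hence the trace of $H_j$ on every such $V$ is at least $I_j$.

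Let $v=\sum_iv_ie_i$ and $v^+=\sum_{i\ge j}v_ie_i$. If $v^+\ne0$, take $V=\mathrm{span}(e_0,\dots,e_{j-1},v^+)$. By \eqref{eq:entries} and \eqref{eq:mass},
\[
\ip{v^+}{H_jv^+}\ge\Big(I_j-\sum_{i<j}\ip{e_i}{H_je_i}\Big)\|v^+\|^2\ge(c\,\omega_j-C\ell^2\omega_{j-1})\|v^+\|^2.
\]
Let $\Omega_j$ be the diagonal matrix with $\Omega_je_i=\omega_{\min(i,j)}e_i$, so that $\Omega_{-1}=0$. The other terms of $\ip v{H_jv}$ have indices $(i,m)$ with $\min(i,m)<j$. By \eqref{eq:entries}, each is at most
\[
C\ell^2\omega_{\min(i,m)}(v_i^2+v_m^2)\le2C\ell^2\ip v{\Omega_{j-1}v}
\]
in absolute value. We also have
\[
\omega_{j-1}\|v^+\|^2\le\ip v{\Omega_{j-1}v},\qquad\omega_j\|v^+\|^2\ge\ip v{(\Omega_j-\Omega_{j-1})v}.
\]
Altogether, there are constants $c_2,C_2>0$ such that
\begin{equation}\label{eq:psd}
H_j\succeq c_2\Omega_j-C_2\ell^2\Omega_{j-1}\qquad(0\le j<d).
\end{equation}

\paragraph{Step 5: summing and inverting.} Choose $\beta_0\le\min\{1,c_2/(2C_2)\}$ so small that \eqref{eq:crude} gives $\sum_j\beta^{j+1}\|\nabla\psi_j\|\le1$. This is the first assertion of the lemma. Let $H=\nabla^2\Psi(x)$. In the sum \eqref{eq:Psi}, the negative term of \eqref{eq:psd} at level $j+1$ cancels at most half of the positive term at level $j$. Hence
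\[
H\succeq I+\frac{c_2}2\sum_{j=0}^{d-1}\beta^{j+1}\Omega_j.
\]
This proves the second assertion. The right side is diagonal, and its $i$-th entry is at least $c_2\beta^{i+1}\omega_i/2$. Therefore
\[
\det H\ge c\,\beta^{d(d+1)/2}\prod_{i=0}^{d-1}\omega_i.
\]
On the other hand, \eqref{eq:entries} and $\omega_i\ge1/21$ give $\|He_i\|\le C\omega_i$. Let $v=H^{-1}g$. By Cramer's rule and Hadamard's inequality,
\[
|v_i|\le\frac{\|g\|\prod_{m\ne i}\|He_m\|}{\det H}\le\frac{C\ell^{d(d+1)}\|g\|}{\omega_i}.
\]
Finally, \eqref{eq:frame} gives $\|v\|_x\le\sum_i|v_i|\,\|e_i\|_x\le C\ell^{d(d+1)}\|g\|$. \qed

\subsection{Proof of Lemma \ref{lem:shadow}}
The optimality of $z=z(\theta)$ implies $\ip{\nabla\Psi(z)-\theta}z\le0$, so $\|z\|\le\|\theta\|+1$ by Lemma~\ref{lem:reg}. For $\|\theta\|\le16$ the minimizer is therefore interior to $\B$, and
\begin{equation}\label{eq:interior}
\nabla\Psi(z(\theta))=\theta,\qquad\|z(\theta)-\theta\|\le1.
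\end{equation}
Let $Z(s)=z((1-s)\theta+s\theta')$ for $s\in[0,1]$. By the inverse function theorem, $Z$ is $C^1$ with $\dot Z=\nabla^2\Psi(Z)^{-1}(\theta'-\theta)$. Lemma~\ref{lem:reg} gives $\|\dot Z(s)\|_{Z(s)}\le3\Lambda\eta<\lambda$. So for every $s$ there is $\xi\in\V$ with
\[
\Lip\xi<\lambda,\qquad\|\dot Z(s)-\xi(Z(s))\|<\lambda\eps.
\]
By continuity the same field works in a neighborhood of $s$. By compactness, $[0,1]$ splits into finitely many intervals with one such field on each.

Let $Y(s)$ start at $y$ and follow these fields in turn, and put $y'=Y(1)$. Lemma~\ref{lem:flow}(iii) gives $y'\in U$ and $\|\Phi(y')-\Phi(y)\|\le A\lambda$. Moreover, $\|\dot Y-\dot Z\|\le\lambda(\|Y-Z\|+\eps)$, so Gr\"onwall's inequality gives the second bound. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
We analyze Algorithm~\ref{alg:main} for arbitrary $\eps\in(0,1/2]$ and $\eta\in(0,1]$. Write $\tilde g_t=g_t+2n_t$, so that $\|\tilde g_t\|\le3$.

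We first show by induction that $\|\theta_t\|\le16$, so that Lemma~\ref{lem:shadow} applies. If $\|\theta_t\|\le13$, then clearly $\|\theta_{t+1}\|\le16$. Otherwise \eqref{eq:interior} shows that $z_t-\Pi z_t$ is within distance $2$ of $\theta_t$. Hence $\ip{n_t}{\theta_t}\ge\|\theta_t\|-4$ and $\ip{\tilde g_t}{\theta_t}\ge\|\theta_t\|-8\ge5$. It follows that
\[
\|\theta_{t+1}\|^2\le\|\theta_t\|^2-10\eta+9\eta^2\le\|\theta_t\|^2.
\]

Next we bound the switching cost. Restarts are more than $1/\lambda$ rounds apart, so at most $\lambda T$ of them occur after round $1$. Each moves $F(w_t)=\Phi(y_t)$ by at most $A$. Every other round moves it by at most $A\lambda$. The total is at most $2A\lambda T=8A\Lambda\eta T$.

Finally we bound the regret. Since $(t-\tau)\lambda\le1$ between restarts, Lemma~\ref{lem:shadow} gives $\|y_t-z_t\|\le(2e-1)\eps\le5\eps$. Thus $\|w_t-\Pi z_t\|\le5\eps$. For $w\in\D$ we have $0\le\dist(z_t,\D)\le\ip{n_t}{z_t-w}$, and therefore
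\[
f_t(w_t)-f_t(w)\le\ip{g_t}{z_t-w}+\dist(z_t,\D)+5\eps\le\ip{\tilde g_t}{z_t-w}+5\eps.
\]
The points $z_t$ are the iterates of follow-the-regularized-leader with the $1$-strongly convex regularizer $\Psi$. Its standard guarantee \citep[Chapter~7]{orabona} is
\[
\sum_t\ip{\tilde g_t}{z_t-w}\le\frac{\Psi(w)-\min_\B\Psi}\eta+\frac\eta2\sum_t\|\tilde g_t\|^2.
\]
By Lemma~\ref{lem:reg}, $\Psi(w)-\Psi(z)\le\frac12-\frac12\|z\|^2+1+\|z\|\le2$ for all $z\in\B$. We conclude that
\begin{equation}\label{eq:regret}
R\le\frac2\eta+5\eta T+5\eps T.
\end{equation}
With the stated parameters, the switching cost is at most $S$ and $R\le7\sqrt T+(16A\Lambda+5)T/S$. Since $\ell=1+\log S\le3\log S$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:all}}
The lower bound is Theorem~\ref{thm:lower}.

Suppose $F$ takes the distinct values $v_1,\dots,v_m$ on a dense set. The closures of the sets $F^{-1}(v_i)$ cover $\D$. Let $F'(w)=v_i$ for the least $i$ such that $w$ lies in the $i$-th closure. This map is semialgebraic. Choose $G$ so that $\|v_i-v_j\|^\alpha\le G\|v_i-v_j\|$ for all $i,j$.

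Run the algorithm of Theorem~\ref{thm:upper} for the map $GF'$, or gradient descent if $m=1$. When it proposes $w_t$, play a point $w_t'\in\D$ within distance $1/T$ of it such that $F(w_t')=F'(w_t)$. Return to the algorithm the linear loss given by a subgradient of $f_t$ at $w_t'$. Then \eqref{eq:budget} holds, and the regret bound grows by at most $1$. This settles the trivial and discrete cases.

For non-discrete $F$, take $\eps=1/S$ and
\[
n=\min\Big\{T,\ \big\lfloor(S/(8A\Lambda))^{2/(2-\alpha)}\big\rfloor\Big\}.
\]
If $n=0$, then $S<8A\Lambda$, and never moving gives $R\le2T$, which suffices. Otherwise divide the rounds into $n$ blocks of length at most $\lceil T/n\rceil$. Run Algorithm~\ref{alg:main} for $n$ rounds with $\eta=1/\sqrt n$, on the block losses divided by $\lceil T/n\rceil$. By the preceding proof, the left side of \eqref{eq:budget} is at most
\[
n(A\lambda)^\alpha+\lambda nA^\alpha\le8A\Lambda n^{1-\alpha/2}\le S.
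\]
By \eqref{eq:regret}, the regret is at most $14T/\sqrt n+10T/S\le C\big(\sqrt T+\Lambda T/S^{1/(2-\alpha)}\big)$. \qed

\subsection{Proof of Theorem \ref{thm:blackwell}}
(a) Let $\D$ be the unit ball of $\R^d$. By semialgebraic selection, there is a semialgebraic map $F:\D\to\mathcal A$ with
\[
F(w)\in\argmin_{a\in\mathcal A}\max_{b\in\mathcal B}\ip w{u(a,b)}.
\]
Run the algorithm of Theorem~\ref{thm:upper} for $F$ and play $a_t=F(w_t)$. The total movement is at most $S$. Give the algorithm the loss $\ip{g_t}\cdot$ with $g_t=\frac12(\zeta(w_t)-u(a_t,b_t))$. By \eqref{eq:blackwell}, $\|g_t\|\le1$ and $\ip{g_t}{w_t}\ge0$. Hence
\[
\Big\|\sum_tg_t\Big\|\le\sum_t\ip{g_t}{w_t}+\Big\|\sum_tg_t\Big\|=R.
\]
The average of the points $\zeta(w_t)$ lies in $\mathcal C$, so $\dist(\bar u_T,\mathcal C)\le2R/T$.

(b) Let there be $m$ pure actions. Apply the proof of (a), using Theorem~\ref{thm:upper} for the map $\sqrt m\,F$. This gives mixed actions $a_t$, determined by $b_1,\dots,b_{t-1}$, that satisfy the error bound of (a) and
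\[
\sum_{t=2}^T\TV(a_t,a_{t-1})\le S/2,
\]
where $\TV$ is total variation distance. Coupling consecutive draws maximally, in the manner of \citet{kalai} and \citet{geulen}, would give few switches. It would also leave the sampling errors strongly correlated. We therefore couple conditionally on the accumulated error, in the spirit of the self-balancing walk of \citet{alweiss}.

Let $s=2T/S$ and $\Delta_t(i)=u(i,b_t)-u(a_t,b_t)$. Draw $W_0\sim\mathcal N(0,s^2I)$ and $i_1\sim a_1$ independently, and set $W_t=W_{t-1}+\Delta_t(i_t)$. We maintain the following invariant: $i_t$ has law $a_t$ and is independent of $W_{t-1}$.

If $W_{t-1}$ has density $p_{t-1}$, then by the invariant the density of $W_t$ and the conditional law of $i_t$ given $W_t=z$ are
\[
p_t(z)=\sum_ia_t(i)\,p_{t-1}(z-\Delta_t(i)),\qquad q_t(i\mid z)=\frac{a_t(i)\,p_{t-1}(z-\Delta_t(i))}{p_t(z)}.
\]
Both are known to the player after round $t$. Given $(W_t,i_t)$, draw $i_{t+1}$ according to a maximal coupling of $q_t(\cdot\mid W_t)$ and $a_{t+1}$. The conditional law of $i_{t+1}$ given $W_t$ is then $a_{t+1}$, so the invariant persists. Moreover,
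\begin{align*}
\Pr(i_{t+1}\ne i_t)&\le\TV(a_t,a_{t+1})+\E\,\TV\big(q_t(\cdot\mid W_t),a_t\big)\\
&=\TV(a_t,a_{t+1})+\sum_ia_t(i)\TV\big(p_{t-1}(\cdot-\Delta_t(i)),\,p_t\big).
\end{align*}
The density $p_{t-1}$ is a mixture of Gaussians with covariance $s^2I$. By convexity of $\TV$ and Pinsker's inequality, the last sum is at most $\max_{i,j}\|\Delta_t(i)-\Delta_t(j)\|/(2s)\le1/s$. So the expected number of switches is at most $S/2+T/s=S$.

By the invariant, $\Delta_t(i_t)$ is centered, is independent of $W_{t-1}$, and satisfies $\E\|\Delta_t(i_t)\|^2\le1$. Hence $\E\|W_T\|^2\le ds^2+T$, and
\[
\E\Big\|\frac1T\sum_tu(i_t,b_t)-\bar u_T\Big\|=\frac{\E\|W_T-W_0\|}T\le\frac{2s\sqrt d+\sqrt T}T=\frac{4\sqrt d}S+\frac1{\sqrt T}.
\]
Adding the bound of (a) completes the proof. \qed

\section{Conclusion and Future Work}
The tradeoff $\sqrt T+T/S$ found by \citet{wang} for Euclidean distance holds, up to a power of $\log S$, for the distance between the outputs of any nontrivial bounded semialgebraic map. It carries over to Blackwell approachability, where every finite game can be played at the classical rate with $\widetilde O(\sqrt T)$ expected switches against an oblivious opponent.

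Several questions remain. We do not know whether any logarithmic factor is necessary. Our constants come from Fact~\ref{fact:lip} and are not explicit, and we make no claim of computational efficiency. Some dependence on $F$ is unavoidable, but for finite games it is open whether it can be polynomial in the size of the game. Finally, Theorem~\ref{thm:all} does not cover general semialgebraic metrics or Bregman divergences, whose minimax rates remain to be classified.

\end{document}
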